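\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers]{natbib}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{dsfont}
\usepackage{hyperref}

\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\hbeta}{\widehat{\bm{\beta}}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\hSigma}{\widehat{\bm{\Sigma}}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\hB}{\widehat{\mathbf{B}}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
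\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\tp}{^{\rm T}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\ty}{\widetilde{y}}
\newcommand{\ind}[1]{\mathds{I}[#1]}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{Assumption}

\begin{document}
\title{Robust Sparsity Learning over Networks without Support Recovery: A Short Analysis of Decentralized Surrogate Median Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized surrogate median regression (deSMR), due to Liu, Mao and Zhang, fits an $s$-sparse linear model with heavy-tailed noise on $m$ nodes holding $N=mn$ observations. Its main theorem gives the near-oracle rate $\sqrt{s\log N/N}$, and its analysis passes through support recovery in every round. We give a short, self-contained proof that needs neither support recovery nor the irrepresentable condition. It includes a dimension-free linear rate for the ADMM inner loop. We also show that the theorem is false without a bound on $m$. We prove it when $m^2s\log N=o(n)$, and when $ms\log N=o(n)$ provided the first round is accurate and sparse. The latter bound on $m$ is sharp for $s=1$. If the nodes share their initial estimator and their density estimate, the same proof needs neither bound.
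\end{abstract}

\section{Introduction}\label{sec:intro}

In decentralized learning, the nodes of a network fit a common model by exchanging messages with their neighbors. Heavy-tailed noise calls for the median loss and a sparse signal calls for an $\ell_1$ penalty, so both parts of the objective are non-smooth. Suppose that node $j\in[m]=\{1,\dots,m\}$ holds $n$ observations, indexed by $\calD_j$, from the model
\begin{equation}\label{eq:model}
y_i=\bx_i\tp\bbeta^*+\epsilon_i .
\end{equation}
The $N=mn$ observations are independent, and $\epsilon_i$ has median zero and is independent of $\bx_i\in\mathbb{R}^p$. The support $S$ of $\bbeta^*$ has $s\ge1$ elements. The law of the covariates may vary across nodes.

The deSMR method of Liu, Mao and Zhang \cite{LMZ} replaces the median loss by a sequence of least square losses, and runs $T$ steps of ADMM on each. Their main result \cite[Theorem~5]{LMZ} states that, if round $v-1$ has attained its rate, then the error of each node after round $v\ge2$ is
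\begin{equation}\label{eq:printed}
O_{\mathbb{P}}\Big(\sqrt{\frac{s\log N}{N}}+\Big(\frac{s\log N}{n}\Big)^{\frac{2v+1}{2}}+\gamma^T\Big),\qquad \gamma\in(0,1).
\end{equation}
The difficulty is that all rounds use the same data, so the input of a round must be confined to a set of low complexity. In \cite{LMZ} this is done by showing, under an irrepresentable condition, that every iterate is supported in $S$. This suggests a question: \emph{can the rate be proved without locating the support?}

It can. Our proof has three parts.
\begin{itemize}
\item We measure the score by the Euclidean norm of its $s$ largest entries. A bound in this norm makes the Lasso solution accurate and $O(s)$-sparse, and that is all the next round needs (Lemma~\ref{lem:lasso}).
\item In this norm, a union bound over all sparse inputs costs no more than the union bound over sparse directions that is needed anyway. Hoeffding's inequality across the nodes then controls the score, with no analysis of the increments of the indicator process (Lemma~\ref{lem:score}).
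\item The inner loop converges linearly because numbers in $[-1,1]$ whose mean is $1$ must all equal $1$. This gives a global error bound, with constants free of the dimension and the data (Proposition~\ref{prop:linear}).
\end{itemize}

\paragraph{What is proved, and what is not.}
The statement in \cite{LMZ} allows any polynomial number of nodes. In that generality it is false, because the prescribed kernel windows become empty (Section~\ref{sec:window}). We therefore do not prove it verbatim. We prove \eqref{eq:printed}, for the original method and tuning and uniformly over the nodes, when $m^2s\log N=o(n)$. In the wider range $ms\log N=o(n)$ we prove it provided that the first round is accurate and sparse. In \cite{LMZ}, accuracy of the previous round is likewise a hypothesis, while sparsity is taken from the support theorem. Our proviso holds if the nodes start from a common estimator, but it does not follow from the assumptions of \cite{LMZ} alone (Section~\ref{sec:init}). The wider range is sharp for $s=1$; for growing $s$ we do not know whether it is. Corollary~\ref{cor:shared} removes both bounds on $m$ by a small change to the method. We make no claim about support recovery.

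\subsection{Related Work}

The closest work besides \cite{LMZ} is that of Chen, Liu, Mao and Yang \cite{CLMY}. They analyze the same pseudo-responses with a central machine and a pooled density estimate. Their induction bounds the score in $\ell_\infty$ and carries the support from round to round. Our comparison is with this route and with the one laid out in the main text of \cite{LMZ}, whose supplement we have not seen. Related centralized methods appear in \cite{TBZ,WS}. Yang, Shi and Zhu \cite{YSZ} recently avoided support conditions with a different algorithm, which enforces sparsity by hard thresholding. They assume $n\gtrsim ms\log(pm)$, which is comparable to our wider range.

The inner loop is the inexact consensus ADMM of \cite{CHW}. Linear rates are known for decentralized ADMM with smooth objectives \cite{SLYWY}, and for another family of proximal methods with a common regularizer \cite{ARYS}. The latter paper also shows that no such rate holds in general when the regularizers differ across nodes. We use the standard view of a primal--dual method as a proximal point iteration \cite{HY}, and the standard principle that an error bound yields a linear rate \cite{HL,YX}. What we add there is a direct proof of the error bound.

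The ideas in Lemma~\ref{lem:lasso} are known. Bounding the size of the Lasso support by an upper eigenvalue appears in \cite{BRT}, and allowing a few entries of the score to exceed the penalty level appears in \cite{SZ,BLT}. Nets and leave-one-out arguments are classical.

Section~\ref{sec:method} recalls the method and Section~\ref{sec:theory} states the results. Section~\ref{sec:examples} gives the counterexamples and Section~\ref{sec:conclusion} concludes. The proofs are in the Supplementary Material that follows.

\section{Methodology}\label{sec:method}

This section restates deSMR from \cite{LMZ}. Node $j$ starts from an initial estimator $\bbeta_0^{(j)}$, and round $v\in[V]$ turns $\bbeta_{v-1}^{(j)}$ into $\bbeta_v^{(j)}$.

\subsection{Pseudo-Responses for the Outer Loop}

With a kernel $K_j$ and a bandwidth $h_v^{(j)}$, node $j$ computes, for $i\in\calD_j$,
\begin{align}
\hf_j&=\frac{1}{nh_v^{(j)}}\sum_{i'\in\calD_j}K_j\Big(\frac{y_{i'}-\bx_{i'}\tp\bbeta_{v-1}^{(j)}}{h_v^{(j)}}\Big),\label{eq:density}\\
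\ty_i&=\bx_i\tp\bbeta_{v-1}^{(j)}-\hf_j^{-1}\big(\ind{y_i\le\bx_i\tp\bbeta_{v-1}^{(j)}}-\tfrac12\big).\label{eq:pseudo}
\end{align}
Let $F_j(\bbeta)=\frac1{2n}\sum_{i\in\calD_j}(\ty_i-\bx_i\tp\bbeta)^2$ and $\bar F=\frac1m\sum_jF_j$. The target of the round is
\begin{equation}\label{eq:lasso}
\hbeta_v=\arg\min_{\bbeta}\ \bar F(\bbeta)+\lambda_v|\bbeta|_1 .
\end{equation}

\subsection{Consensus ADMM for the Inner Loop}

Let $\calN(j)$ be the set of neighbors of $j$ in the network $\calG$. Starting from $\bbeta_{v,0}^{(j)}=\bbeta_{v-1}^{(j)}$ and $\bp_0^{(j)}=\mathbf{0}$, the nodes compute, for $t=0,\dots,T$,
\begin{subequations}\label{eq:admm}
\begin{align}
\bp_{t+1}^{(j)}&=\bp_t^{(j)}+\tau\sum_{j'\in\calN(j)}\big(\bbeta_{v,t}^{(j)}-\bbeta_{v,t}^{(j')}\big),\\
\bbeta_{v,t+1}^{(j)}&=\arg\min_{\bbeta}\Big\{\big\langle\nabla F_j(\bbeta_{v,t}^{(j)})+\bp_{t+1}^{(j)},\bbeta\big\rangle+\frac{\rho_j}{2}\big|\bbeta-\bbeta_{v,t}^{(j)}\big|_2^2\notag\\
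&\qquad\qquad+\lambda_v|\bbeta|_1+\tau\sum_{j'\in\calN(j)}\big|\bbeta-\tfrac12\big(\bbeta_{v,t}^{(j)}+\bbeta_{v,t}^{(j')}\big)\big|_2^2\Big\}.\label{eq:primal}
\end{align}
\end{subequations}
The output is $\bbeta_v^{(j)}=\bbeta_{v,T+1}^{(j)}$. Step \eqref{eq:primal} is a soft-thresholding. We define it by its subproblem, because the closed form printed in \cite{LMZ} misplaces some constant factors. That paper also divides the local objectives by $m$, which amounts to multiplying $\tau$ and $\rho_j$ by $m$ here. Our assumptions allow this.

\section{Theoretical Results}\label{sec:theory}

A vector is $k$-sparse if it has at most $k$ non-zero entries. We write $|\bxi|_{(s)}$ for the Euclidean norm of the $s$ entries of $\bxi$ that are largest in absolute value. Let $\hSigma_j=\frac1n\sum_{i\in\calD_j}\bx_i\bx_i\tp$, $\bSigma_j=\Eb\hSigma_j$ and $\hSigma=\frac1m\sum_j\hSigma_j$. Put
\[
r_n=\sqrt{\frac{s\log N}{n}},\qquad r_N=\sqrt{\frac{s\log N}{N}},\qquad \kappa=\sqrt{s}\,r_n .
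\]
Limits are taken as $N\to\infty$, and ``with high probability'' means with probability tending to one. All constants and orders are uniform in $j$.

\subsection{Technical Assumptions}

\begin{assum}\label{ass:network}
The network $\calG$ is connected. For some deterministic $\tau,\bar\rho>0$, which may depend on $m$, the step lengths satisfy $\lambda_{\max}(\hSigma_j)\le\rho_j\le\bar\rho$ for all $j$ with high probability.
\end{assum}
\begin{assum}\label{ass:subG}
There are constants $t,C>0$ with $\Eb\exp(t(\bu\tp\bx_i)^2)\le C$ for all $i$ and all unit vectors $\bu$.
\end{assum}
\begin{assum}\label{ass:cov}
We have $p\le n$. For some constants $\mu,M>0$, with high probability $\hSigma\succeq\mu\bI$ and $\hSigma_j\preceq M\bI$ for all $j$.
\end{assum}
\begin{assum}\label{ass:dim}
We have $n\ge N^{c_1}$ and $s=O(n^{c_2})$, where $c_1>0$ and $c_2<1/3$.
\end{assum}
\begin{assum}\label{ass:f}
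The noises have a common bounded Lipschitz density $f$, and $f(0)$ is bounded away from zero.
\end{assum}
\begin{assum}\label{ass:kernel}
Each $K_j$ has integral one, vanishes outside $(-1,1)$ and has a bounded derivative.
\end{assum}
\begin{assum}\label{ass:initial}
We have $\max_j|\bbeta_0^{(j)}-\bbeta^*|_2=O_{\mathbb{P}}(r_n)$, and with high probability every $\bbeta_0^{(j)}$ is supported in $S$.
\end{assum}

These are the assumptions of \cite{LMZ} without the irrepresentable condition, with one change of form. That paper bounds the eigenvalues of $\bSigma_j$ and the ratio $p/n$ in order to have every $\hSigma_j$ well conditioned. Assumption~\ref{ass:cov} states the part of this property that we use. By standard covariance estimates \cite{Ver}, its upper bound follows from $p\le n$ and Assumptions~\ref{ass:subG} and~\ref{ass:dim}. Its lower bound follows from the population bound once $p/N$ is below a constant, in particular once $m$ exceeds a constant. Assumption~\ref{ass:dim} gives $\kappa\to0$ and $sr_n\log N\to0$.

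\subsection{Convergence of the Inner Loop}

The first result is deterministic, and it does not need the individual $F_j$ to be strongly convex.

\begin{prop}[Linear Convergence]\label{prop:linear}
Let $\calG$ be connected, $\hSigma\succeq\mu\bI$, and $\lambda_{\max}(\hSigma_j)\le\rho_j\le\bar\rho$ for all $j$. There are $\Gamma\ge1$ and $\theta\in(0,1)$, depending only on $\calG,\tau,\bar\rho,\mu$, such that
\[
\max_j|\bbeta_v^{(j)}-\hbeta_v|_2\le\Gamma\theta^T\max_j\big(|\bbeta_{v-1}^{(j)}-\hbeta_v|_2+|\nabla F_j(\hbeta_v)|_2\big).
\]
\end{prop}

Fix the number of rounds $V$, and set
\begin{equation}\label{eq:gamma}
\gamma=\theta^{1/(4^V+\log_2\Gamma)}\in(0,1).
\end{equation}
Thus $\gamma$ depends on the network and the conditioning, as in \cite{LMZ}, and on $V$. It does not depend on $n$, $p$, $s$ or the data.

\subsection{Statistical Properties of the Estimators}

The rates and the tuning are those of \cite{LMZ}. Let $a_0=r_n$ and, for $v\ge1$,
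\begin{equation}\label{eq:tuning}
a_v=r_N+\kappa^vr_n+\gamma^T,\qquad h_v^{(j)}\asymp a_{v-1},\qquad \sqrt{s}\,\lambda_v=C_0(r_N+\kappa a_{v-1}).
\end{equation}
Here $C_0$ is a sufficiently large constant. As in \cite{LMZ}, the bandwidths are deterministic and tend to zero, so $\gamma^T\to0$. Put $k=\lceil(1+16M^2/\mu^2)s\rceil$. We say that \emph{the first round succeeds} if
\begin{equation}\label{eq:first}
|\hbeta_1-\bbeta^*|_2=O_{\mathbb{P}}(r_N+\kappa r_n)\ \text{ and $\hbeta_1$ is $k$-sparse with high probability.}
\end{equation}
This is weaker than what Theorems~2 and~4 of \cite{LMZ} assert about the first round as $T\to\infty$.

\begin{thm}\label{thm:one}
Under Assumptions~\ref{ass:network}--\ref{ass:initial} and the tuning \eqref{eq:tuning}, the first round succeeds if either
\begin{enumerate}
\item[(i)] $ms\log N=o(n)$ and all nodes have the same initial estimator, or
\item[(ii)] $m^2s\log N=o(n)$.
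\end{enumerate}
\end{thm}

The main theorem covers all rounds.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:network}--\ref{ass:initial} hold, with the tuning \eqref{eq:tuning}. Suppose that $ms\log N=o(n)$ and that the first round succeeds, as it does in both cases of Theorem~\ref{thm:one}. Then, for every $v\in[V]$,
\begin{equation}\label{eq:main}
\max_j|\bbeta_v^{(j)}-\bbeta^*|_2=O_{\mathbb{P}}\Big(\sqrt{\frac{s\log N}{N}}+s^{\frac{2v+1}{2}}\Big(\frac{\log N}{n}\Big)^{\frac{v+1}{2}}+\gamma^T\Big).
\end{equation}
For $v\ge2$ the middle term is $o(r_N)$, so \eqref{eq:printed} holds as well.
\end{thm}

The rate in \eqref{eq:main} is $a_v$. The exponent of $(\log N)/n$ is $(v+1)/2$ where \cite{LMZ} defines this rate and $(2v+1)/2$ in its Theorem~5, and the last sentence above covers both versions. Taking $v\ge2$ and $T\ge\log r_N/\log\gamma$ gives the near-oracle rate $r_N$.

The bounds on $m$ come from two local quantities, the initial estimator and the density estimate. Both are common to all machines in \cite{CLMY}. Sharing them over a spanning tree costs one broadcast in total and one scalar average per round.

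\begin{cor}\label{cor:shared}
Let Assumptions~\ref{ass:network}--\ref{ass:initial} hold, with the tuning \eqref{eq:tuning}. Suppose that all nodes start from one estimator $\bbeta_0$, and that $|\bbeta_0-\bbeta^*|_2\le Ar_n$ with high probability for a constant $A$, on which $C_0$ may depend. Replace $\hf_j$ in \eqref{eq:pseudo} by $\frac1m\sum_j\hf_j$. Then \eqref{eq:main} holds with no further condition on $m$.
\end{cor}

Here the middle term is at most $r_N$ once $v\ge\log m/(2\log(1/\kappa))$, a bound that is $O(1)$ by Assumption~\ref{ass:dim}.

\section{Effect of the Number of Nodes}\label{sec:examples}

Both examples take $p=s=1$, $x_i=1$, $\beta^*=1$, standard normal noise and $n\ge N^{c_1}$. They satisfy all the assumptions of \cite{LMZ}, the irrepresentable condition being vacuous. We take $T$ so large that $\gamma^T$ and $\Gamma\theta^T$ are at most $r_N$. With the score $\xi$ defined in \eqref{eq:score} below, $\widehat\beta_v$ is the soft-thresholding of $1+\xi$ at level $\lambda_v$.

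\subsection{Local Density Estimates}\label{sec:window}

Let $m\log N/n\to\infty$. Then $a_2\asymp r_N+r_n^3$, so $na_2=o(\log N)$. For any fixed $A$, a given node has no noise value in $[-Aa_2,Aa_2]$ with probability $(1-O(a_2))^n=N^{-o(1)}$. There are $m\ge N^{c_1/2}$ independent nodes, so with high probability this happens at one of them.

Suppose that round 2 has error $O_{\mathbb{P}}(a_2)$. Since $h_3^{(j)}\asymp a_2$, it follows that $\hf_j=0$ at some node with high probability, and round 3 is undefined. So the claimed rates for rounds 2 and 3 cannot both hold, whatever the initial estimators.

If every node starts at $\beta^*$, Lemma~\ref{lem:score} gives $\xi=O_{\mathbb{P}}(r_N+1/n)$ in round 1, so that round does have error $O_{\mathbb{P}}(a_1)$. Hence Theorem~5 of \cite{LMZ} fails at $v=2$ or at $v=3$, even as a conditional statement.

\subsection{Local Initial Estimators}\label{sec:init}

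Let $m^2/(n\log N)\to\infty$, and use the bandwidth $h=r_n$ in round 1. Then $\sigma=\sqrt{h/n}$ is of larger order than $r_N+\kappa r_n$. In the notation \eqref{eq:localscore} below, let $D_j=\xi_j(3h)-\xi_j(0)$.

Condition on which noise values of node $j$ lie in $(h,2h)\cup(4h,\infty)$, and on the values of the others. This fixes $\xi_j(0)$ and both density estimates, which are close to $f(0)$ with high probability. Then $D_j$ is a constant minus $w_j/n$ times the number of noise values in $(h,2h)$. That number is binomial, with variance of order $nh\to\infty$ with high probability. By the central limit theorem, $\Pr(|D_j|\ge c\sigma)\ge1/2$ for a small constant $c>0$. By independence, $\frac1m\sum_j|D_j|\ge c\sigma/4$ with high probability.

Now let each node start from whichever of $1$ and $1+3h$ gives the larger local score. In a second run, let it choose the other point. Both runs satisfy Assumption~\ref{ass:initial}, and their scores differ by $\frac1m\sum_j|D_j|$. If both satisfied \eqref{eq:first}, then $\widehat\beta_1=1+\xi-\lambda_1$ in both with high probability, and the scores would differ by $o_{\mathbb{P}}(\sigma)$. This is a contradiction. So for $s=1$ the range in Theorem~\ref{thm:one}(ii) is sharp up to a logarithmic factor.

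\section{Conclusion}\label{sec:conclusion}

The rate of deSMR follows from the fact that its iterates stay close to a sparse vector. The location of that vector's support plays no role. Local density estimates and local initial estimators limit the number of nodes, and sharing them removes the limits. Two questions remain open: the exact range of $m$ when $s$ grows, and whether local $\ell_1$-penalized median regression, as the initial estimator, makes the first round succeed whenever $ms\log N=o(n)$.

\appendix
\section*{Supplementary Material}

Constants $C,c>0$ depend only on those in Assumptions~\ref{ass:subG}--\ref{ass:kernel} and in $h_v^{(j)}\asymp a_{v-1}$. In particular, they do not depend on $C_0$. We take $N$ large and write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. We use three textbook facts.
\begin{itemize}
\item \emph{Hoeffding} \cite[Sections 2.5--2.6]{Ver}. Up to absolute constants, $\|Y\|_{\psi_2}\le\sigma$ is equivalent to $\Pr(|Y|>t)\le2e^{-t^2/\sigma^2}$ for all $t>0$. The centered average of $n$ independent such variables has $\psi_2$ norm at most $C\sigma/\sqrt n$.
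\item \emph{Bernstein} \cite[Theorem 2.10]{BLM}. Let $Y_1,\dots,Y_n$ be independent with $\Eb|Y_i|^l\le\frac12l!\,\sigma^2b^{l-2}$ for all integers $l\ge2$. With probability at least $1-2e^{-t}$, their centered average is at most $\sigma\sqrt{2t/n}+bt/n$ in absolute value.
\item \emph{Nets} \cite[Section 4.2]{Ver}. For $\varepsilon\le1$, any subset of the unit ball of $\mathbb{R}^d$ contains an $\varepsilon$-net of itself with at most $(3/\varepsilon)^d$ points.
\end{itemize}

\section{Proof of Proposition~\ref{prop:linear}}

Drop the index $v$, and let $\lesssim$ hide factors that depend only on $\calG,\tau,\bar\rho,\mu$. Stack the inner iterates into $\bB_t\in\mathbb{R}^{mp}$, and put $\hB=\mathbf{1}_m\otimes\hbeta$ and $F(\bB)=\sum_jF_j(\bbeta^{(j)})$. Let $\bW$ and $\bD$ be the adjacency and degree matrices, acting blockwise. Since $\bD\pm\bW\succeq0$, we may define
\begin{gather*}
\bU=(\tau(\bD-\bW))^{1/2},\qquad \bQ_t=\bU(\bB_0+\dots+\bB_t),\\
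\bH=\mathrm{diag}(\rho_j\bI-\hSigma_j)+\tau(\bD+\bW)\succeq0 .
\end{gather*}
By connectivity, the kernel of $\bU$ consists of the vectors with equal blocks, and its range consists of those whose blocks sum to zero. The stacked vector $\bp_{t+1}$ equals $\bU\bQ_t$. So \eqref{eq:admm} says that, for some $\bZ_{t+1}\in\partial|\bB_{t+1}|_1$,
\begin{equation}\label{eq:ppa}
\begin{aligned}
\nabla F(\bB_{t+1})+\lambda\bZ_{t+1}+\bU\bQ_{t+1}&=\bH(\bB_t-\bB_{t+1}),\\
-\bU\bB_{t+1}&=\bQ_t-\bQ_{t+1}.
\end{aligned}
\end{equation}

Call $\Pi^*=(\hB,\bQ^*)$ a \emph{solution} if $\nabla F(\hB)+\lambda\bZ^*+\bU\bQ^*=\mathbf{0}$ for some $\bZ^*\in\partial|\hB|_1$. By optimality, $\nabla\bar F(\hbeta)+\lambda\widehat\bz=\mathbf{0}$ for some $\widehat\bz\in\partial|\hbeta|_1$. Hence $\bZ^*=\mathbf{1}_m\otimes\widehat\bz$ and $\bQ^*=-\bU^+\nabla F(\hB)$ give a solution, where $\bU^+$ is the pseudo-inverse.

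Use the seminorm $\|(\bB,\bQ)\|^2=\bB\tp\bH\bB+|\bQ|_2^2$. Let $d_t$ be the distance from $\Pi_t=(\bB_t,\bQ_t)$ to the set of solutions, and let $R_t=\|\Pi_t-\Pi_{t+1}\|$. The solution just found shows that $d_0\lesssim|\bB_0-\hB|_2+|\nabla F(\hB)|_2$.

\paragraph{Descent.}
Subtract the equations of a solution from \eqref{eq:ppa}, and multiply by $\Pi_{t+1}-\Pi^*$. The terms with $\bU$ cancel, and the rest of the left side is non-negative by convexity. Thus $\langle\Pi_t-\Pi_{t+1},\Pi_{t+1}-\Pi^*\rangle\ge0$ in the inner product of the seminorm, which gives
\begin{equation}\label{eq:descent}
d_{t+1}^2+R_t^2\le d_t^2 .
\end{equation}

\paragraph{Error bound.}
Let $\bbeta^{(j)}$ and $\bz^{(j)}$ be the blocks of $\bB_{t+1}$ and $\bZ_{t+1}$, and put $\bar\bz=\frac1m\sum_j\bz^{(j)}$. Both right sides of \eqref{eq:ppa} have Euclidean norm $\lesssim R_t$. The second line therefore gives $|\bbeta^{(j)}-\bbeta^{(j')}|_2\lesssim R_t$ for all $j,j'$.

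For each coordinate $l$, let $b_l$ be the point of $[\min_j\beta_l^{(j)},\max_j\beta_l^{(j)}]$ nearest to zero. Then $|\bb-\bbeta^{(j)}|_2^2\le\sum_{j'}|\bbeta^{(j')}-\bbeta^{(j)}|_2^2\lesssim R_t^2$. Also $\bar\bz\in\partial|\bb|_1$, because if $b_l\neq0$ then every $\beta_l^{(j)}$ has the sign of $b_l$. Averaging the first line of \eqref{eq:ppa} over the nodes gives $|\nabla\bar F(\bb)+\lambda\bar\bz|_2\lesssim R_t$, that is,
\[
|\hSigma(\bb-\hbeta)+\lambda(\bar\bz-\widehat\bz)|_2\lesssim R_t .
\]
Multiply the vector on the left by $\bb-\hbeta$ and use $\langle\bb-\hbeta,\bar\bz-\widehat\bz\rangle\ge0$. This yields $|\bb-\hbeta|_2\lesssim R_t$, and so
\begin{equation}\label{eq:eb}
|\bB_{t+1}-\hB|_2\lesssim R_t,\qquad\lambda|\bar\bz-\widehat\bz|_2\lesssim R_t .
\end{equation}

For each $l$, move the numbers $z_l^{(1)},\dots,z_l^{(m)}$ in one common direction, within $[-1,1]$, until their mean is $\widehat z_l$. Call the result $\bZ^*$. The total movement in coordinate $l$ is $m|\bar z_l-\widehat z_l|$, so $\lambda|\bZ^*-\bZ_{t+1}|_2\lesssim R_t$. If $\widehat\beta_l\ne0$, the new mean is $\mathrm{sign}(\widehat\beta_l)$, which forces all $m$ numbers to equal it. Hence $\bZ^*\in\partial|\hB|_1$.

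The blocks of $\be=\nabla F(\hB)+\lambda\bZ^*+\bU\bQ_{t+1}$ sum to zero, and $|\be|_2\lesssim R_t$ by \eqref{eq:ppa} and \eqref{eq:eb}. So $(\hB,\bQ_{t+1}-\bU^+\be)$ is a solution, and $d_{t+1}\le LR_t$ for some $L$ depending only on $\calG,\tau,\bar\rho,\mu$.

With \eqref{eq:descent}, this gives $d_{t+1}\le\theta d_t$ for $\theta=(1+L^{-2})^{-1/2}$. Finally, $|\bB_{T+1}-\hB|_2\lesssim R_T\le d_T\le\theta^Td_0$.\qed

\section{Two Lemmas}

The \emph{score} of a round is
\begin{equation}\label{eq:score}
\bxi=\frac1N\sum_i\bx_i(\ty_i-\bx_i\tp\bbeta^*),\quad\text{so that}\quad\nabla\bar F(\bbeta)=\hSigma(\bbeta-\bbeta^*)-\bxi .
\end{equation}

\begin{lem}\label{lem:lasso}
Let $\mu\bI\preceq\hSigma\preceq M\bI$, and let $\hbeta$ solve \eqref{eq:lasso} with penalty $\lambda$. Suppose that $\bxi=\bxi'+\bxi''$ with $|\bxi'|_{(s)}\le\sqrt s\lambda/2$. Then there is a $k$-sparse $\bb$ with
\[
|\bb-\bbeta^*|_2\le2\sqrt s\lambda/\mu,\qquad|\hbeta-\bb|_2\le|\bxi''|_2/\mu .
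\]
\end{lem}

\begin{proof}
Let $\bb$ solve the same problem with score $\bxi'$, and put $\be=\bb-\bbeta^*$. Then $\hSigma\be=\bxi'-\lambda\bz$ with $\bz\in\partial|\bb|_1$. Subtracting this from the equation for $\hbeta$ and multiplying by $\hbeta-\bb$ gives the second bound.

Let $J$ index the $s$ largest entries of $\bxi'$ in absolute value. Off $J$ we have $|\xi'_l|\le\lambda/2$, and off $S$ we have $e_lz_l=|e_l|$. Therefore
\[
\mu|\be|_2^2\le\be\tp(\bxi'-\lambda\bz)\le\big(|\bxi'_{S\cup J}|_2+\sqrt s\lambda\big)|\be|_2\le2\sqrt s\lambda|\be|_2 .
\]
If $b_l\ne0$ and $l\notin J$, then $|(\hSigma\be)_l|\ge\lambda/2$. There are at most $4M^2|\be|_2^2/\lambda^2\le16M^2s/\mu^2$ such $l$.
\end{proof}

\begin{lem}\label{lem:score}
Let $h,\delta,\eta$ be deterministic, with $h\to0$, $s\log N=o(nh)$, $\delta=O(h)$ and $q:=r_N+\eta^{1/3}\le h$. Consider a round with bandwidths $h^{(j)}\asymp h$. With high probability, the following holds simultaneously for all $k$-sparse $\bb$ with $|\bb-\bbeta^*|_2\le\delta$ and all inputs with $\max_j|\bbeta^{(j)}-\bb|_2\le\eta$. Every $\hf_j$ is at least $f(0)/2$, and $\bxi=\bxi'+\bxi''$ with
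\[
|\bxi'|_{(s)}\le Cr_N+O(\delta h+1/n),\qquad|\bxi''|_2\le C\eta^{1/3}.
\]
Only the constant in $O(\cdot)$ depends on the bound on $\delta/h$.
\end{lem}

\begin{proof}
Replace $\hf_j^{-1}$ by $w_j=\phi(\hf_j)$, where $\phi(t)=1/\max\{t,f(0)/2\}$ is bounded and Lipschitz. This changes nothing once the first claim is proved. When node $j$ has input $\bbeta^*+\bDelta$, its local score is
\begin{equation}\label{eq:localscore}
\bxi_j(\bDelta)=\hSigma_j\bDelta-\frac{w_j}{n}\sum_{i\in\calD_j}\bx_i\big(\ind{\epsilon_i\le\bx_i\tp\bDelta}-\tfrac12\big),
\end{equation}
where $w_j$ also depends on $\bDelta$. Put $\bxi(\bDelta)=\frac1m\sum_j\bxi_j(\bDelta)$.

\emph{Step 1: one input and one direction.}
Fix $|\bDelta|_2\le\delta$ and a unit vector $\bu$. Write \eqref{eq:density} as $\hf_j=\frac1n\sum_{i\in\calD_j}\chi_i$. Assumptions~\ref{ass:f} and~\ref{ass:kernel} give
\[
|\chi_i|\le C/h,\quad\Eb(|\chi_i|\mid\bx_i)\le C,\quad|\Eb(\chi_i\mid\bx_i)-f(0)|\le C(h+|\bx_i\tp\bDelta|).
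\]
So $\bar f_j:=\Eb\hf_j=f(0)+O(h)$ and $\mathrm{Var}(\hf_j)\le C/(nh)$. By Bernstein's inequality,
\begin{equation}\label{eq:ftail}
\Pr(|\hf_j-\bar f_j|>t)\le2e^{-cnht^2},\qquad0<t\le1 .
\end{equation}
Since $|w_j-1/\bar f_j|\le C\min\{1,|\hf_j-\bar f_j|\}$, it follows that $\|w_j-1/\bar f_j\|_{\psi_2}\le C/\sqrt{nh}$.

Let $\zeta_i=\bu\tp\bx_i(\ind{\epsilon_i\le\bx_i\tp\bDelta}-\frac12)$ and $G_j=\frac1n\sum_{i\in\calD_j}\zeta_i$. As $f$ is Lipschitz with median zero, $g_j:=\Eb G_j=f(0)\bu\tp\bSigma_j\bDelta+O(\delta^2)$. Hence
\begin{gather}
\bu\tp\bxi_j(\bDelta)=\bu\tp(\hSigma_j-\bSigma_j)\bDelta-Y_j+O(\delta h),\label{eq:split}\\
Y_j:=w_j(G_j-g_j)+(w_j-1/\bar f_j)g_j,\notag
\end{gather}
where the remainder $\bu\tp\bSigma_j\bDelta-g_j/\bar f_j$ is deterministic. The $Y_j$ are independent. Since $w_j$ is bounded, $|g_j|\le C\delta$ and $\delta^2\le h$,
\[
\|Y_j\|_{\psi_2}\le C/\sqrt n+C\delta/\sqrt{nh}\le C/\sqrt n .
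\]

Next we show that $\Eb Y_j=O(1/n)$. Deleting $\chi_i$ from $\hf_j$ makes $w_j$ independent of $\zeta_i$ and changes it by at most $C|\chi_i|/n$. Thus
\[
|\Eb\,w_j(\zeta_i-\Eb\zeta_i)|\le Cn^{-1}\Eb|\chi_i(\zeta_i-\Eb\zeta_i)|\le C/n,
\]
which handles the first term of $Y_j$. For the second, $\bar f_j$ stays away from the kink of $\phi$, so $|\phi(t)-\phi(\bar f_j)-\phi'(\bar f_j)(t-\bar f_j)|\le C(t-\bar f_j)^2$ for all $t$. Therefore $|\Eb w_j-1/\bar f_j|\,|g_j|\le C\delta/(nh)=O(1/n)$.

Average \eqref{eq:split} over $j$. Apply Bernstein's inequality to the $N$ products $(\bu\tp\bx_i)(\bx_i\tp\bDelta)$, and Hoeffding's inequality to the $Y_j$. For $0<t\le1$ this gives
\begin{equation}\label{eq:tail}
\Pr\big(|\bu\tp\bxi(\bDelta)|>t+O(\delta h+1/n)\big)\le4e^{-cNt^2}.
\end{equation}

\emph{Step 2: the union bound.}
Let $\calU$ be a union of $\frac12$-nets of the unit spheres of all $s$-dimensional coordinate subspaces, so that $|\bxi|_{(s)}\le2\max_{\bu\in\calU}\bu\tp\bxi$ for every $\bxi$. Let $\calM\ni\mathbf{0}$ be an $N^{-2}$-net of the $(k+s)$-sparse vectors of norm at most $\delta$. Since $p\le N$, we can choose these sets with
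\[
\log(N|\calU||\calM|)\le Cs\log N=CNr_N^2 .
\]
So with high probability, for all $\bDelta\in\calM$ and all $j$,
\begin{gather}
|\bxi(\bDelta)|_{(s)}\le Cr_N+O(\delta h+1/n),\label{eq:neta}\\
\hf_j=f(0)+O\big(h+\sqrt{s\log N/(nh)}\big)=f(0)+o(1),\label{eq:netb}\\
\#\{i:|\epsilon_i-\bx_i\tp\bDelta|\le q^2\}\le CNq^2 .\label{eq:netc}
\end{gather}
The first two bounds come from \eqref{eq:tail} and \eqref{eq:ftail}. The third is Bernstein's inequality for $N$ independent events of probability at most $Cq^2$, together with $q\ge r_N$.

\emph{Step 3: leaving the net.}
Work on this event and on that of Assumption~\ref{ass:cov}. Given $\bb$ and the inputs, choose $\bDelta\in\calM$ within $N^{-2}$ of $\bb-\bbeta^*$. Move the input of each node from $\bbeta^*+\bDelta$ to $\bbeta^{(j)}$, a distance of at most $\eta+N^{-2}\le q^3$. On each node, the residuals move by at most $\sqrt Mq^3$ in root mean square.

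Consequently $\hf_j$ and $w_j$ move by at most $Cq^3/h^2\le Cq$, and \eqref{eq:netb} gives the first claim. An indicator can change only if it is counted in \eqref{eq:netc} or its residual moves by more than $q^2$. By Markov's inequality, at most $MNq^2$ residuals move that far. So at most $CNq^2$ indicators change, and the $N$ pseudo-responses move by at most $Cq$ in root mean square. Hence
\[
|\bxi-\bxi(\bDelta)|_2\le Cq=Cr_N+C\eta^{1/3}.
\]
Split this difference into two vectors of norms at most $Cr_N$ and $C\eta^{1/3}$. Call the second one $\bxi''$, and apply \eqref{eq:neta}.
\end{proof}

\section{Proof of Theorem~\ref{thm:one}}

By Assumption~\ref{ass:initial}, it suffices to work, for each fixed $A$, on the event that all initial estimators are supported in $S$ and lie within $Ar_n$ of $\bbeta^*$. We show that $|\bxi|_{(s)}\le Cr_N+o(r_N)$ there, outside an event of vanishing probability. Lemma~\ref{lem:lasso} with $\bxi''=\mathbf{0}$ then gives \eqref{eq:first} for $C_0>2C$.

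Apply Lemma~\ref{lem:score} with $h=r_n$, $\delta=Ar_n$ and $\eta=0$. In both cases $\delta h+1/n=O(r_n^2)=O(r_N\sqrt m\,r_n)=o(r_N)$. This settles case (i).

In case (ii) we compare each node with the common input $\bbeta^*$. Keep the notation of the last proof, and let $\zeta_i^0$ and $G_j^0$ be the values at $\bDelta=\mathbf{0}$. Conditioning on $\bx_i$ gives
\[
\Eb|\zeta_i-\zeta_i^0|^l\le C\,\Eb|\bu\tp\bx_i|^l|\bx_i\tp\bDelta|\le\delta\,C^l\,l! .
\]
Use Bernstein's inequality, the union bound of Step~2, and \eqref{eq:netb}. With high probability, for all $j$, $\bu\in\calU$ and $\bDelta\in\calM$,
\begin{align*}
G_j-G_j^0-g_j&=O(r_n^{3/2}),& G_j^0&=O(r_n),\\
\bu\tp(\hSigma_j-\bSigma_j)\bDelta&=O(r_n^2),& w_j&=1/f(0)+O(r_n^{1/2}).
\end{align*}
Substituting into $\bu\tp\bxi_j(\bDelta)=\bu\tp\hSigma_j\bDelta-w_jG_j$ gives
\begin{equation}\label{eq:bahadur}
\bu\tp\bxi_j(\bDelta)=-G_j^0/f(0)+O(r_n^{3/2}).
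\end{equation}

Now round $\bbeta_0^{(j)}-\bbeta^*$ to $\calM$. As in Step~3, this moves $w_j$ and $\hSigma_j\bDelta$ by at most $CN^{-2}/h^2\le C/N$, and it changes at most $CNr_N^2=Cs\log N$ indicators. Moreover, $\max_{i,\bu\in\calU}|\bu\tp\bx_i|\le C\sqrt{s\log N}$ with high probability. So $\bu\tp\bxi_j$ moves by $O(\sqrt{s\log N}\,r_n^2)$, which is $o(r_n^{3/2})$ because $sr_n\log N\to0$. Thus \eqref{eq:bahadur} holds at the actual input of each node, as well as at $\bDelta=\mathbf{0}$. Therefore
\[
|\bxi-\bxi(\mathbf{0})|_{(s)}=O(r_n^{3/2})=O(r_N\sqrt{mr_n})=o(r_N),
\]
and \eqref{eq:neta} at $\bDelta=\mathbf{0}$ completes the proof.\qed

\section{Proof of Theorem~\ref{thm:main}}

Put $\eta_v=\gamma^{4^{V-v}T}$ for $0\le v\le V$. Then $\eta_v\le\gamma^T\to0$ and $\eta_{v-1}^{1/3}=o(\eta_v)$. Also $\Gamma\theta^T\le\eta_0$ once $\gamma^T\le1/2$, by \eqref{eq:gamma}.

Fix $A\ge2/\mu$, and work on the event that $\max_j|\bbeta_0^{(j)}-\bbeta^*|_2\le Ar_n$ and $|\hbeta_1-\bbeta^*|_2\le A\sqrt s\lambda_1$. Its probability is arbitrarily close to one for large $A$. We show that, outside an event of vanishing probability, for each $v\in[V]$ there is a $k$-sparse $\bb_v$ with
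\begin{equation}\label{eq:invariant}
|\bb_v-\bbeta^*|_2\le A\sqrt s\lambda_v,\qquad\max_j|\bbeta_v^{(j)}-\bb_v|_2\le\eta_v .
\end{equation}

First consider the inner loop. Suppose that in round $v$ the inputs and $\hbeta_v$ lie within distance one of $\bbeta^*$, and that every $\hf_j\ge f(0)/2$. Then $\ty_i-\bx_i\tp\hbeta_v$ has mean square at most $C$ on each node, so $|\nabla F_j(\hbeta_v)|_2\le C$. Proposition~\ref{prop:linear} gives
\begin{equation}\label{eq:inner}
\max_j|\bbeta_v^{(j)}-\hbeta_v|_2\le C\eta_0=o(\eta_v).
\end{equation}

For $v=1$ take $\bb_1=\hbeta_1$. Lemma~\ref{lem:score} with $h=r_n$, $\delta=Ar_n$ and $\eta=0$, applied to $\bb=\bbeta_0^{(j)}$ for each $j$ in turn, gives $\hf_j\ge f(0)/2$. So \eqref{eq:first} and \eqref{eq:inner} give \eqref{eq:invariant}.

For $v\ge2$ apply Lemma~\ref{lem:score} to $\bb=\bb_{v-1}$, with
\[
h=a_{v-1},\qquad\delta=A\sqrt s\lambda_{v-1},\qquad\eta=\eta_{v-1}.
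\]
Its hypotheses hold because $\sqrt s\lambda_{v-1}\le2C_0a_{v-1}$, $\eta^{1/3}\le\gamma^T$, and $ms\log N=o(n)$ is equivalent to $s\log N=o(nr_N)$. The last relation also gives $1/n=o(r_N)$. Since $a_{v-1}$ and $a_{v-2}$ tend to zero,
\[
\delta h=AC_0(r_N+\kappa a_{v-2})a_{v-1}=o(r_N+\kappa a_{v-1}).
\]
Thus $|\bxi'|_{(s)}\le\sqrt s\lambda_v/2$ when $C_0>2C$, and $|\bxi''|_2=o(\eta_v)$. Lemma~\ref{lem:lasso} now supplies $\bb_v$ with $|\hbeta_v-\bb_v|_2=o(\eta_v)$, and \eqref{eq:inner} completes the induction.

By \eqref{eq:invariant}, the error after round $v$ is at most $(2AC_0+1)a_v$, which is \eqref{eq:main}. For $v\ge2$ we have $\kappa^vr_n\le sr_n^3=(sr_n)(\sqrt m\,r_n)\,r_N=o(r_N)$.\qed

\section{Proof of Corollary~\ref{cor:shared}}

The proof of Lemma~\ref{lem:score} uses independence of the observations within a node. It does not need them to share a law, a kernel or a bandwidth. With the averaged density estimate we may therefore treat the whole sample as one node in Steps~1 and~2, and Step~3 is unchanged. So the lemma holds with $N$ in place of $n$.

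Both $s\log N=o(Nh)$ and $1/N=o(r_N)$ now hold automatically, as $h\ge r_N$. In round 1, the term $O(\delta h)$ is at most $C_Ar_n^2\le C_A\kappa a_0$, where $C_A$ does not depend on $C_0$. Hence Lemma~\ref{lem:lasso} gives \eqref{eq:first} for large $C_0$. The induction in the proof of Theorem~\ref{thm:main} makes no other use of the bound on $m$, and it gives \eqref{eq:main}.\qed

\end{document}
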